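# The Flattest Determinantal Point Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The uniform distribution over all subsets of $[n]$ is a determinantal point process (DPP), and the known lower bound for testing DPPs rests on this fact. We ask how close a DPP can come to the uniform distribution over the $M=\binom nk$ subsets of one size $k\le n/2$. We show that the largest Hellinger affinity is $\Theta(k^{-1/4})$ and the smallest $\ell_1$-distance is $1-k^{-1/4+o(1)}$. The main step is that, among projection kernels, a random one maximizes each Rényi entropy of order in $(0,1)$ up to an additive constant. It follows that the largest $k$-dimensional orthogonal projection of the unit cube has volume $\Theta(\sqrt M\,k^{-1/4})$, which improves the bounds of Chakerian and Filliman. It also follows that, for small $\epsilon$, testing whether a distribution over $k$-subsets is a DPP takes $\Theta(\sqrt M\,k^{-1/3}/\epsilon^2)$ samples, fewer than testing whether it is uniform.

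## 1 Introduction

Determinantal point processes (DPPs) are models of random diverse subsets, used in machine learning [11], survey sampling [12] and probability [8]. A DPP on $[n]$ is specified by a symmetric kernel $K$ with eigenvalues in $[0,1]$. Its sample contains a given set $A$ with probability $\det K_A$. All samples have size $k$ exactly when $K$ is a projection of rank $k$.

Gatmiry, Aliakbarpour and Jegelka [6] showed that testing whether a distribution is a DPP takes $\tilde\Theta(2^{n/2}/\epsilon^2)$ samples. Their lower bound is a reduction from uniformity testing, which is possible because the kernel $I/2$ gives the uniform distribution. In many data sets, however, all subsets have the same size $k$. The uniform distribution $U$ over $k$-subsets is in general not a DPP [11, 12], so the reduction is not available. This raises a question: *How far from all DPPs is the uniform distribution over $k$-subsets?*

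One might expect it to be close. The distribution $U$ is strongly Rayleigh, and it is the DPP $I/2$ conditioned on its size. The kernel of an equiangular tight frame even matches all one-item and two-item marginals of $U$. We show that $U$ is nevertheless asymptotically singular to every DPP, and we find the rate. No design of the kernel beats a random projection by more than a constant factor in affinity.

Our contributions, for $k\le n/2$ and $M=\binom nk$, are these:

- We determine the largest Rényi entropy of order $\theta\in(0,1)$ of a rank-$k$ projection DPP, real or complex, up to an additive constant. The case $\theta=1/2$ gives the order of the largest $k$-dimensional shadow of the $n$-cube for all $n$ and $k$.
- We show that, among all real DPPs, a projection DPP is closest to $U$ in Hellinger distance. Its affinity with $U$ is $\Theta(k^{-1/4})$.
- We give matching bounds for testing DPPs over $k$-subsets. The problem is easier than uniformity testing by a factor $\Theta(k^{1/3})$ for small $\epsilon$, and by $k^{1/2+o(1)}$ for constant $\epsilon$.

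## 2 Related work

**Distribution testing.** Uniformity and identity testing over $M$ points take $\Theta(\sqrt M/\epsilon^2)$ samples [15, 18]. Valiant and Valiant [18] showed that the cost of testing identity to $p$ is governed by a truncated $2/3$-norm of $p$. We use their weighted statistic and their perturbation, within the testing-by-learning scheme of [1, 6]. The main new ingredient is a sharp bound on this norm over all projection DPPs.

**Approximation by DPPs.** That $U$ is generally not determinantal is noted in [11, 12]. Anzai and Hino [2] study the approximation of a given distribution by a DPP. Baraud [3] gives estimators whose Hellinger risk is controlled by the approximation error. We know of no earlier result showing that the distance from $U$ to all DPPs tends to one.

**Shadows of the cube.** Let $\mathrm{Sh}(n,k)$ be the largest volume of a $k$-dimensional orthogonal projection of $[0,1]^n$. With $\omega_k$ the volume of the unit $k$-ball, Chakerian and Filliman [4] proved
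$$\mathrm{Sh}(n,k)\le\min\Big\{\sqrt M,\ \ \omega_{k-1}^k\,\omega_k^{1-k}(n/k)^{k/2}\Big\}.$$
The second term is $\Theta(k^{-1/4}\sqrt{n^k/k!})$. It has the right order for $k=O(\sqrt n)$, but exceeds the first term once $k\ge C\sqrt{n\log n}$. Later work treats small dimensions and codimensions and the structure of maximizers [5, 9, 14]; see the survey [13]. To our knowledge, the order $\sqrt M$ had not been improved for $k$ proportional to $n$. Random shadows are studied in [16], and the law of the minors of a random projection is classical [17].

## 3 Notation and definitions

Throughout, $1\le k\le n/2$ and $M=\binom nk$. Replacing $K$ by $I-K$ complements the sample, so larger $k$ reduce to this case. For nonnegative vectors we write
$$\ell_1(p,q)=\tfrac12\sum_S|p(S)-q(S)|,\qquad h^2(p,q)=\sum_S\big(\sqrt{p(S)}-\sqrt{q(S)}\big)^2 .$$
Logarithms are natural. Terms $o(1)$ refer to $k\to\infty$ and are uniform in $n\ge 2k$.

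**DPPs.** The DPP with kernel $K$ has mass function $P_K(S)=|\det(K-I_{\bar S})|$. If $K$ is a rank-$k$ projection and $|S|=k$, then $P_K(S)=\det K_S$. Kernels are real unless stated otherwise. We set $\beta=1$ for real symmetric kernels and $\beta=2$ for complex Hermitian kernels.

**Flatness.** For $\theta\in(0,1)$, the *flatness* of $K$ is
$$\Phi_\theta(K)=\sum_{|S|=k}P_K(S)^\theta\,U(S)^{1-\theta}\ \le 1 .$$
Thus $\Phi_{1/2}$ is the Hellinger affinity with $U$. For a rank-$k$ projection, the Rényi entropy of $P_K$ of order $\theta$ is $\log M+\frac1{1-\theta}\log\Phi_\theta(K)$. Shephard's formula for the volume of a zonotope (see [9]) gives
$$\operatorname{vol}_k\big(K[0,1]^n\big)=\sum_{|S|=k}\sqrt{\det K_S}=\sqrt M\,\Phi_{1/2}(K).\tag{1}$$

**Testing.** A tester receives samples from a distribution $q$ over $k$-subsets. With probability $0.99$, it must accept if $q$ is a DPP and reject if $q$ has $\ell_1$-distance at least $\epsilon$ from every DPP. Let $m^*(n,k,\epsilon)$ be the least number of samples for which a tester exists.

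## 4 Main results

**Flatness.** Our main theorem says that random projections are the flattest, up to a constant.

**Theorem 1 (Flatness).** *Fix $\theta\in(0,1)$ and $\beta\in\{1,2\}$. Over all rank-$k$ projections of size $n$,*
$$\max_K\Phi_\theta(K)=\Theta\big(k^{-\theta(1-\theta)/\beta}\big),$$
*with constants depending only on $\theta$. The average over a Haar-random projection has the same order.*

Equivalently, the largest Rényi entropy is $\log M-\frac\theta\beta\log k+O_\theta(1)$. Equation (1) turns this into a geometric statement.

**Corollary 1 (Shadows).** $\mathrm{Sh}(n,k)=\Theta(\sqrt M\,k^{-1/4})$. *In particular, $\mathrm{Sh}(2k,k)=\Theta(2^k/\sqrt k)$.*

**Distance to all DPPs.** Conditioned on its size, a general DPP is a mixture of projection DPPs, and it can be exactly uniform. It pays for this by putting mass on other sizes. In Hellinger distance, this trade is never profitable.

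**Theorem 2 (Distance).** *Over all real kernels $K$, projections or not,*
$$\max_K\Phi_{1/2}(K)=\frac{\mathrm{Sh}(n,k)}{\sqrt M}=\Theta(k^{-1/4}),\qquad \min_K\ell_1(P_K,U)=1-k^{-1/4+o(1)} .$$

**Testing.** Since no DPP is nearly uniform over $k$-subsets, DPPs are easier to test than uniformity.

**Theorem 3 (Testing).** *There is a constant $k_0$ such that the following hold for $k_0\le k\le n/2$.*

*(a) If $1/M\le\epsilon\le k^{-1/8}$, then $m^*(n,k,\epsilon)=\Theta\big(\sqrt M\,k^{-1/3}/\epsilon^2\big)$.*

*(b) For each fixed $\epsilon\le 1/10$, $m^*(n,k,\epsilon)=\sqrt M\,k^{-1/2+o(1)}$.*

Section 5 proves Theorems 1 and 2, and Sections 6 and 7 prove Theorem 3. The longer proofs of lemmas are in the appendices.

## 5 Bounding the Flatness of DPPs

The lower bound in Theorem 1 is the case $t=\theta$ of a classical computation.

**Lemma 1.** *Let $K$ be a Haar-random rank-$k$ projection, let $|S|=k$, and put $f=M\det K_S$. For each fixed $t>0$, $\mathbf E f^t=\Theta(k^{t(t-1)/\beta})$.*

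*Proof.* The minor $\det K_S$ is distributed as a product of independent variables $B_i\sim\mathrm{Beta}(\beta i/2,\beta(n-k)/2)$, $1\le i\le k$ (see [17]). Put
$$g(a)=\frac{\Gamma(a+t)}{a^t\,\Gamma(a)}=\exp\Big(\frac{t(t-1)}{2a}+O(a^{-2})\Big).$$
Then $\mathbf Ef^t=\prod_{i\le k}g(\beta i/2)/g(\beta(n-k+i)/2)$. The claim follows because $\sum_{i\le k}1/(n-k+i)\le1$. ∎

### 5.1 The upper bound for projections

Fix $\theta$, and write $\Phi=\Phi_\theta$ and $\gamma=\theta(1-\theta)/2$. Constants here and in Appendices A and B depend only on $\theta$.

We reveal the sample one item at a time, as in the sampler of Hough et al. [8]. An intermediate state is a projection $K$ of size $r$ and rank $s$, with $r\ge2s$. Its flatness is defined with $(r,s)$ in place of $(n,k)$. The bounds on $\Phi$ that we prove are continuous in $K$, so we may assume that all $K_{ii}>0$. Define
$$\pi_i=\frac{K_{ii}}s,\qquad w_i=r\pi_i,\qquad F=F(K)=\frac1r\sum_i w_i^\theta\le1,\qquad \mu_i=\frac{w_i^\theta}{rF},\qquad c_{ij}=\frac{|K_{ij}|^2}{K_{ii}K_{jj}} .$$
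Conditioning on item $l$ gives the Schur complement $K^l=K-K_{\cdot l}K_{l\cdot}/K_{ll}$, with row and column $l$ deleted. It is a projection of size $r-1$ and rank $s-1$. Since $\det K_S=K_{ll}\det K^l_{S\setminus l}$ for $l\in S$,
$$\Phi(K)=F\sum_l\mu_l\,\Phi(K^l).\tag{2}$$

**The diagonal.** Our first potential is $G(K)=F(K)^s$. It accounts for unequal one-item marginals.

**Lemma 2.** *Let $s\ge2$ and $\tau_l=\sum_{j\ne l}\mu_jc_{jl}^2$. There is a vector $\nu\ge0$ with $\sum_l\nu_l\le1$ and $h^2(\nu,\pi)=O(1-F)$ such that, for every $l$,*
$$F\mu_l\,G(K^l)\le G(K)\,\nu_l\exp\Big(\frac\gamma s-\gamma(s-1)\tau_l+O(s^{-2})\Big).$$

The proof is in Appendix A. In rank one, $\Phi=G$. Dropping $\tau_l$ and iterating (2) therefore gives the crude bound
$$\Phi(K)=O\big(s^\gamma G(K)\big).\tag{3}$$

**The fourth moment.** Let $x_{ij}=rK_{ij}/\sqrt s$, and let $\langle\cdot\rangle$ denote the average over $(i,j)\in[r]^2$. Then $\langle|x|^2\rangle=1$.

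Informally, the average of $s^2\tau_l$ is the fourth moment of the off-diagonal entries of $x$. Theorem 1 needs it to reach the Gaussian value $1+2/\beta$. Welch-type bounds [19] give this only for $r\gg s^2$, and it is false for equiangular frames. However, each conditioning step adds a small centered perturbation to $x$, which raises a small fourth moment. Our second potential records this effect. Put
$$R=2\min\{s,r/s\}^{1/100},\qquad 
\phi_R(z)=\begin{cases}|z|^4,&|z|\le R,\\ 4R^3|z|-3R^4,&|z|>R,\end{cases}\qquad \Psi(K)=\langle\phi_R(x)\rangle .$$
Let $\alpha(u)$ equal $1$ for $u\le3$, $4-u$ for $3\le u\le4$, and $0$ for $u\ge4$. Define
$$\chi(u)=\frac\gamma2\int_0^u\alpha(v)\,dv,\qquad V(K)=G(K)\,e^{-\chi(\Psi(K))}.$$
Note that $G/e\le V\le G\le 1$.

**Lemma 3.** *Let $\rho=\theta(1-\theta)/\beta$. There is a constant $s_0\ge3$ such that, if $s\ge s_0$ and $G(K)\ge s^{-3}$, then*
$$F\sum_l\mu_lV(K^l)\le V(K)\exp\Big(-\frac\rho s+O\Big(\frac1{sR}\Big)\Big).$$

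The proof is in Appendix B.

*Proof of Theorem 1.* Let $R_s$ be the value of $R$ at rank $s$ and size $r=n-k+s$. For large constants $C_1,C_2$, put
$$\Lambda_s=C_2\prod_{j\le s}\exp\Big(-\frac\rho j+\frac{C_1}{jR_j}\Big)\ \ge\ \frac{C_2}{e}\,s^{-1/4}.$$
We show by induction on $s\le k$ that every projection of rank $s$ and size $n-k+s$ satisfies
$$\Phi(K)\le\Lambda_s\big(V(K)+s^{-2}\big).\tag{4}$$
For $s\le s_0$ this follows from $\Phi\le1$, and for $G(K)<s^{-3}$ it follows from (3), once $C_2$ is large. Otherwise, (2), the induction hypothesis and Lemma 3 give
$$\Phi(K)\le\Lambda_{s-1}\Big(V(K)\,e^{-\rho/s+O(1/(sR_s))}+F\,(s-1)^{-2}\Big).$$
If $F\le e^{-4/s}$, the last term is at most $e^{-\rho/s}s^{-2}$. If $F>e^{-4/s}$, it is at most $e^{-\rho/s}s^{-2}+O(s^{-3})$. In that case $V(K)\ge e^{-5}$, so the first term absorbs the $O(s^{-3})$. This proves (4) for large $C_1$.

Since $r\ge k$ at every stage,
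$$\sum_{j\le k}\frac1{jR_j}\le\sum_{j\le k}\frac{j^{-1/100}+(j/k)^{1/100}}j=O(1).$$
Hence $\Phi(K)\le2\Lambda_k=O(k^{-\rho})$. ∎

### 5.2 From projections to all kernels

Let $\Xi$ be a $k\times n$ standard Gaussian matrix, and let $g_k$ be the expected absolute determinant of a $k\times k$ one. The following inequality is proved in Appendix C.

**Lemma 4.** *Every real positive definite $n\times n$ matrix $L$ satisfies* $\ \mathbf E\sqrt{\det(\Xi L\Xi^T)}\le g_k\sqrt{\det(I+L)}$.

*Proof of Theorem 2.* By continuity, assume that the eigenvalues of $K$ lie in $(0,1)$. Then $P_K(S)=\det L_S/\det(I+L)$, where $L=K(I-K)^{-1}$. Put $A=\Xi L^{1/2}$, and let $A_S$ consist of the columns indexed by $S$. For $|S|=k$ we have $\mathbf E|\det A_S|=g_k\sqrt{\det L_S}$. Applying (1) to the projection onto the row space of $A$ gives
$$\sum_{|S|=k}|\det A_S|\le\mathrm{Sh}(n,k)\sqrt{\det(AA^T)}.$$
Taking expectations and using Lemma 4, we get $\sum_{|S|=k}\sqrt{P_K(S)}\le\mathrm{Sh}(n,k)$. By (1), some projection attains equality. With Corollary 1, this proves the first claim.

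For the second claim, $1-\ell_1(P_K,U)=\sum_S\min\{P_K(S),U(S)\}\le\Phi_{1/2}(K)$. For a Haar projection, the left side has mean $\mathbf E\min\{f,1\}$. Fix a small $u>0$. By Lemma 1,
$$\mathbf E\big[\sqrt f;\ |\log f|>2u\log k\big]\le k^{-2u^2}\,\mathbf E\big[f^{1/2+u}+f^{1/2-u}\big]=O(k^{-1/4-u^2}).$$
On the complementary event, $\min\{f,1\}\ge k^{-u}\sqrt f$. So $\mathbf E\min\{f,1\}=\Omega(k^{-1/4-u})$ for large $k$. ∎

## 6 An Algorithm for Testing DPPs over $k$-Subsets

Take $\theta=2/3$ for Theorem 3(a), and any fixed $\theta\in[2/3,1)$ for Theorem 3(b). In the second case, constants may depend on $\theta$ and $\epsilon$.

By Theorem 1, every rank-$k$ projection DPP $p$ has $\sum_Sp(S)^\theta\le Z:=C_\theta(Mk^{-\theta})^{1-\theta}$. Set
$$p_0=\Big(\frac{\epsilon}{10Z}\Big)^{1/(1-\theta)},\qquad W=\frac{\epsilon}{10}\,p_0^{-1/3}.$$
Every such $p$ then satisfies
$$\sum_{p(S)\le p_0}p(S)\le\frac\epsilon{10},\qquad\sum_{p(S)>p_0}p(S)^{2/3}\le W.\tag{5}$$
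In both cases $W^3=\Theta(Mk^{-\theta})$. For a large constant $C_0$, let
$$m=C_0W^{3/2}/\epsilon^2=\Theta\big(\sqrt M\,k^{-\theta/2}/\epsilon^2\big).$$

Since $\|K-I_{\bar S}\|\le1$, we have $|P_K(S)-P_{K'}(S)|\le n\|K-K'\|$. So any class of DPPs contains an $M^{-4}$-net in $\ell_1$ of size $e^{O(n^3)}$. Let $\mathcal N$ be such a net for the rank-$k$ projection DPPs.

Testing against every member of $\mathcal N$, in the manner of [6], would cost a factor $\log|\mathcal N|$ and erase the gain. We do so only on a small family $\mathcal H$ that contains all heavy sets.

> **Algorithm 1.** Each step that uses samples draws fresh ones.
>
> 1. From $m$ samples, compute the maximum likelihood estimate $\hat p=P_{\hat K}$ in $\mathcal N$.
> 2. Call a set $A$ of size $\lfloor k/2\rfloor$ *popular* if $\det\hat K_A\ge M^{-0.27}$. Let $\mathcal H$ consist of the $k$-sets in which at least half of the subsets of that size are popular. Let $\mathcal L=\{S:\hat p(S)\le p_0\}$, and let $\mathcal G$ consist of the $k$-sets outside $\mathcal H\cup\mathcal L$.
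> 3. Estimate $q(\mathcal L)$ within $\epsilon/10$. Reject if the estimate exceeds $\epsilon/4$.
> 4. Merge all sets outside $\mathcal H$ into one point. On this domain, test identity with proximity $\epsilon/8$ to each $p\in\mathcal N$ with $\ell_1(p,\hat p)\le\epsilon/8$. Reject if all these tests reject.
> 5. Draw $\mathrm{Poisson}(m)$ samples, with counts $N_S$. Accept if
> $$\sum_{S\in\mathcal G}\frac{(N_S-m\hat p(S))^2-N_S}{\hat p(S)^{2/3}+W/M}\le\frac{m^2\epsilon^2}{4W},$$
> and reject otherwise.

**Lemma 5.** *For large $k$, Algorithm 1 uses $O(m)$ samples. With probability $0.99$, it accepts any given rank-$k$ projection DPP, and rejects any given $q$ that is $\epsilon$-far from all of them.*

The proof is in Appendix D. Lemma 5 gives the upper bound in Theorem 3(a). Letting $\theta\to1$ gives the upper bound in Theorem 3(b).

## 7 Lower bound

We perturb a flat DPP by random signs, following [15, 18]. We use the fact that $n=M^{o(1)}$, which follows from $M\ge(n/k)^k\ge2^k$.

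**Lemma 6.** *Let $k$ be large, let $1/M\le\epsilon\le1/10$, and let $p$ be a rank-$k$ projection DPP. Suppose that $0\le\delta_S\le p(S)$, $\sum_S\delta_S=5\epsilon$ and $\sum_S\delta_S^2\le\epsilon^2/\sqrt M$. Then*
$$m^*(n,k,\epsilon)=\Omega\Big(\Big(\sum_{\delta_S>0}\delta_S^4/p(S)^2\Big)^{-1/2}\Big).$$

*Proof.* Let $\bar q(S)=p(S)\pm\delta_S$ with independent uniform signs, and let $q$ be its normalization. For a fixed DPP $p'$, the sum $\sum_S|\bar q(S)-p'(S)|$ has mean at least $5\epsilon$. By Hoeffding's inequality, it falls below $4\epsilon$ with probability at most $e^{-\sqrt M/2}$. Similarly, the total mass of $\bar q$ is within $\epsilon$ of one with probability $1-o(1)$. A union bound over a net of all DPPs shows that $q$ is $\epsilon$-far from all DPPs with probability $1-o(1)$.

Now compare independent Poisson counts of means $mp(S)$ with the mixture of Poisson counts of means $m\bar q(S)$. The $\chi^2$-divergence of the mixture satisfies
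$$1+\chi^2=\prod_S\cosh\frac{m\delta_S^2}{p(S)}\le\exp\Big(\frac{m^2}2\sum_S\frac{\delta_S^4}{p(S)^2}\Big).$$
A tester using $m/2$ samples would distinguish these two laws. This is impossible when the exponent is a small constant. ∎

**Proof of the lower bound in Theorem 3(a).** With $u=1/60$, Lemma 1 gives
$$\mathbf E[f^{2/3};\,f<k^{0.3}]\le k^{0.3u}\,\mathbf Ef^{2/3-u}=o(k^{-2/9}).$$
Since $\mathbf Ef^{2/3}=\Theta(k^{-2/9})$, some projection DPP $p$ has
$$W_{\mathcal A}:=\sum_{S\in\mathcal A}p(S)^{2/3}=\Omega(M^{1/3}k^{-2/9}),\qquad\text{where }\mathcal A=\{S:p(S)\ge k^{0.3}/M\}.$$
Put $\lambda=5\epsilon/W_{\mathcal A}$. Let $\delta_S=\lambda p(S)^{2/3}$ on $\mathcal A$, and $\delta_S=0$ elsewhere. As $\epsilon\le k^{-1/8}$, we have $\lambda^3=O(k^{7/24}/M)\le k^{0.3}/M$, so $\delta_S\le p(S)$. Also $\sum_S\delta_S^2\le\lambda^2\le\epsilon^2/\sqrt M$. Lemma 6 gives
$$m^*=\Omega(W_{\mathcal A}^{3/2}/\epsilon^2)=\Omega(\sqrt M\,k^{-1/3}/\epsilon^2).\qquad∎$$

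**Proof of the lower bound in Theorem 3(b).** Fix $u>0$. Lemma 1 gives $\mathbf E[f;\,f>k^{1+2u}]\le k^{-u(1+2u)}\mathbf Ef^{1+u}=o(1)$. So some projection DPP $p$ gives mass at least $1/2$ to $\mathcal A=\{S:p(S)\le k^{1+2u}/M\}$. Lemma 6, with $\delta_S=5\epsilon\,p(S)/p(\mathcal A)$ on $\mathcal A$, gives $m^*=\Omega(\sqrt M\,k^{-1/2-u})$. ∎

## 8 Discussion

A DPP with samples of a fixed size must give up an entropy of order $\log k$, and random projections give up the least, to within a constant. Complex kernels lose half as much as real ones. The difference comes from the fourth moments, $2$ and $3$, of complex and real Gaussian variables.

Several refinements remain open. We do not determine the leading constant in Corollary 1, or the $k^{o(1)}$ factors in Theorems 2 and 3(b). The reduction in Section 5.2 is proved only for real kernels. Algorithm 1 searches an exponentially large net, and we do not know whether its sample complexity can be attained efficiently.

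## A Proof of the Diagonal Bound

*Proof of Lemma 2.* Write $K_{ij}=v_i^*v_j$ with $\sum_iv_iv_i^*=I_s$, and let $u_i=v_i/|v_i|$. Then $c_{jl}=|u_j^*u_l|^2$ and $\sum_j\pi_jc_{jl}=1/s$. Put
$$\Sigma=\sum_j\mu_ju_ju_j^*,\qquad\sigma_l=u_l^*\Sigma u_l=\sum_j\mu_jc_{jl}.$$

**The inequality.** From $K^l_{jj}=K_{jj}(1-c_{jl})$ we get $F(K^l)=Fm_l/m_*$, where
$$m_l=\sum_{j\ne l}\mu_j(1-c_{jl})^\theta,\qquad m_*=(1-1/s)^\theta(1-1/r)^{1-\theta}.$$
The binomial series gives $(1-c)^\theta\le1-\theta c-\gamma c^2$ on $[0,1]$. Hence $m_l\le a-d_l-\gamma\tau_l$, where
$$a=1-\frac\theta s-\frac{1-\theta}r,\qquad d_l=\theta\Big(\sigma_l-\frac1s\Big)+(1-\theta)\Big(\mu_l-\frac1r\Big).$$
Let $\kappa=(s-1)/a\in[s-1,s]$ and $\nu_l=\mu_le^{-\kappa d_l}$. Then
$$\mu_lm_l^{s-1}\le a^{s-1}\nu_l\,e^{-\gamma(s-1)\tau_l}.$$
Taylor expansion gives $\log(a/m_*)=\gamma(1/s-1/r)^2+O(s^{-3})$. Since $F\mu_lG(K^l)=G(K)\,\mu_l(m_l/m_*)^{s-1}$, the stated inequality follows.

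**The mass of $\nu$.** For $y\ge0$ and $0\le t\le1$, we have $ye^{-t(y-1)}\le y^{1-t}\le(1-t)y+t$. So every probability vector $z$ of length $d\ge\kappa$ satisfies
$$\sum_iz_ie^{-\kappa(z_i-1/d)}\le1.\tag{6}$$
By convexity of the exponential,
$$\sum_l\nu_l\le\theta\sum_l\mu_le^{-\kappa(\sigma_l-1/s)}+(1-\theta)\sum_l\mu_le^{-\kappa(\mu_l-1/r)}.$$
The second sum is at most one by (6). Jensen's inequality gives $e^{-\kappa\sigma_l}\le u_l^*e^{-\kappa\Sigma}u_l$, so the first sum is at most $\operatorname{tr}\big(\Sigma e^{-\kappa(\Sigma-I/s)}\big)$. This is at most one by (6), applied to the eigenvalues of $\Sigma$.

**Closeness to $\pi$.** Let $\delta=1-F$. The inequality $\theta w+1-\theta-w^\theta\ge c_\theta(\sqrt w-1)^2$ gives
$$\frac1r\sum_i(\sqrt{w_i}-1)^2=O(\delta).\tag{7}$$
Also $|w^{\theta/2}-1|\le|\sqrt w-1|$ and $h^2(F\mu,\mu)\le\delta$. So $\pi$, $\mu$ and the uniform vector are pairwise within $O(\delta)$ in $h^2$.

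The Markov kernel $(j,l)\mapsto s\pi_lc_{jl}$ fixes $\pi$ and maps $\mu$ to $(s\pi_l\sigma_l)_l$. By data processing, $\sum_l\pi_l(\sqrt{s\sigma_l}-1)^2=O(\delta)$. Since $\kappa d_l\ge-1$ and $\kappa\le s\le r$,
$$(e^{-\kappa d_l/2}-1)^2=O\Big(\min\{1,(\sqrt{s\sigma_l}-1)^2\}+\min\{1,(\sqrt{r\mu_l}-1)^2\}\Big).$$
The first minimum has mean $O(\delta)$ under $\pi$, and the second has mean $O(\delta)$ under the uniform vector. We have $\mu_l\le2\pi_l+2(\sqrt{\mu_l}-\sqrt{\pi_l})^2$, and likewise with $1/r$ in place of $\pi_l$. So both minima have mean $O(\delta)$ under $\mu$. Thus $h^2(\nu,\mu)=O(\delta)$, and hence $h^2(\nu,\pi)=O(\delta)$. ∎

## B Growth of the Fourth Moment

*Proof of Lemma 3.* Write $\mathbf E$ for expectation over $l\sim\pi$. Put $\Psi=\Psi(K)$, $b=1+2/\beta$ and $\eta=s^{-1/4}$. By the choice of $R$, both $R^{24}\eta$ and $R^{24}s/r$ are $O(1/R)$. We use this repeatedly, together with the identities
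$$|x_{ij}|^2=sw_iw_jc_{ij},\qquad\frac1r\sum_i|x_{ij}|^2=w_j .$$
The second says that column $j$ contributes $\pi_j$ to $\langle|x|^2\rangle=1$.

The hypothesis $G(K)\ge s^{-3}$ gives $1-F\le3(\log s)/s$. Call $i$ *good* if $|w_i-1|\le\eta$, and *bad* otherwise. A bad index has $(\sqrt{w_i}-1)^2=\Omega(\eta^2(1+w_i))$. By (7), the bad indices therefore have mass $O(\eta)$, both under $\pi$ and under the uniform vector. Finally, define
$$T=\big\langle\min\{|x|^4,R^6|x|^2\}\big\rangle .$$
Since $R\ge2$, we have $\Psi\le T\le R^6$.

**Step 1: the term $\tau_l$.** For good $l$, let
$$T_l=\frac1r\sum_{j\ne l,\ j\text{ good}}\min\{|x_{jl}|^4,R^6|x_{jl}|^2\}\ \le\ 2R^6 .$$
For bad $l$, let $T_l=0$. Good indices satisfy $\mu_j\ge(1-\eta)/r$. Bad rows and columns contribute $O(R^6\eta)$ to $T$, and good diagonal entries contribute $O(R^6s/r)$. Hence
$$(s-1)\tau_l\ge\frac{T_l-O(1/R)}s,\qquad\mathbf ET_l\ge T-O(1/R).\tag{8}$$

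**Step 2: the update of $\Psi$.** The vectors $\xi_l=K_{\cdot l}/\sqrt{K_{ll}}$ have unit length and satisfy $\mathbf E\,\xi_l\xi_l^*=K/s$. Define the mean-zero matrices
$$y^l=\frac s{s-1}\cdot\frac r{\sqrt s}\Big(\xi_l\xi_l^*-\frac Ks\Big),\qquad\text{that is,}\qquad y^l_{ij}=\frac s{s-1}\Big(\frac{x_{il}x_{lj}}{w_l\sqrt s}-\frac{x_{ij}}s\Big).$$
The normalized entries of $K^l$, padded with a zero row and column, are exactly $t(x-y^l)$, where $t=(1-1/r)\sqrt{1-1/s}$.

The truncation level of $K^l$ is at least $tR$. Moreover, $\phi_R$ increases with $R$, and $\phi_{tR}(tz)=t^4\phi_R(z)$. It follows that
$$\Psi(K^l)\ge t^4\langle\phi_R(x-y^l)\rangle.\tag{9}$$
The function $\phi_R$ is convex and continuously differentiable. Let $g_{ij}$ be its gradient at $x_{ij}$, so that $g$ is Hermitian and $|g_{ij}|\le4R^3$. Write
$$\phi_R(x_{ij}-y^l_{ij})=\phi_R(x_{ij})-\operatorname{Re}(\bar g_{ij}y^l_{ij})+\mathrm{Rem}_{ijl},\qquad\mathrm{Rem}_{ijl}\ge0 .$$

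The linear term $A_l=\operatorname{Re}\langle\bar g\,y^l\rangle$ has mean zero. From $\|\xi_l\|_1^2\le r$ and $\langle|x|\rangle\le1$, we get $|A_l|=O(R^3/\sqrt s)$. Its variance is much smaller than this bound suggests:
$$\mathbf EA_l^2\le\frac4{r^2s}\,\mathbf E|\xi_l^*g\xi_l|^2\le\frac4{r^2s}\,\mathbf E|g\xi_l|^2\le\frac{4\|g\|_F^2}{r^2s^2}=O\Big(\frac{R^6}{s^2}\Big).$$

**Step 3: the remainder.** Call $(i,j,l)$ *tame* if $|x_{ji}|\le R/2$, $|x_{il}|\le R/2$ and $|x_{lj}|\le R^3$. For a tame triple with $l$ good,
$$y^l_{ij}=\frac{x_{il}x_{lj}+O(R^4\eta)}{\sqrt s}.$$
This has modulus at most $R/2$ once $s\ge s_0$, so both arguments of $\phi_R$ lie in its quartic range. Expanding the fourth power, with $z=x_{ji}x_{il}x_{lj}$, gives
$$s\cdot\mathrm{Rem}_{ijl}=4|z|^2+2\operatorname{Re}(z^2)+O(R^{16}\eta).$$
For good $l$, let $Q_l=\langle\mathrm{Rem}_{ijl}\,\mathbf 1_{\text{tame}}\rangle$, and for bad $l$, let $Q_l=0$. Then $0\le Q_l=O(R^{10}/s)$. Replacing $\pi$ on the good indices by the uniform vector on all indices costs $O(R^{10}\eta)$. Therefore
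$$s\,\mathbf EQ_l=4J(|x|^2)+2\operatorname{Re}J(x^2)+O(1/R),\qquad J(a)=\frac1{r^3}\sum_{\text{tame}}a_{ji}a_{il}a_{lj},$$
where $|x|^2$ and $x^2$ are taken entrywise.

Let $a$ be either of these two matrices. Obtain the Hermitian matrix $\tilde a$ by zeroing the entries with $|x_{ij}|>R/2$. Dropping the condition on $x_{lj}$ gives
$$\big|J(a)-r^{-3}\operatorname{tr}(\tilde aa\tilde a)\big|\le R^4\big\langle|x|^2\mathbf 1_{|x|>R^3}\big\rangle\le T/R^2 .$$
For $a=x^2$, the Schur product theorem gives $a\succeq0$, so the trace is nonnegative.

For $a=|x|^2$ we have $a\succeq ww^T$. Indeed, with $u_i$ as in Appendix A, $(sc_{ij}-1)_{ij}$ is the Gram matrix of the matrices $\sqrt s\,(u_iu_i^*-I/s)$. By Cauchy–Schwarz,
$$r^{-3}\operatorname{tr}(\tilde aa\tilde a)\ge r^{-3}|\tilde aw|^2\ge\langle\tilde a_{ij}w_j\rangle^2\ge2\langle\tilde a_{ij}w_j\rangle-1\ge1-O(T/R^2+\eta).$$
The last step keeps only the good columns and uses $\langle|x|^2\mathbf 1_{|x|>R/2}\rangle\le4T/R^2$.

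In the real case the two matrices coincide. So in both cases
$$s\,\mathbf EQ_l\ge2b-O(T/R^2+1/R).\tag{10}$$

**Step 4: combining the two effects.** Put $D_l=-(1-t^4)\Psi+t^4(Q_l-A_l)$. By (9), $\Psi(K^l)\ge\Psi+D_l$. Since $1-t^4\le2/s+4/r$,
$$s\,\mathbf ED_l\ge-2\Psi+s\,\mathbf EQ_l-O(1/R).$$
Let $X_l=\gamma T_l/s+\chi'(\Psi)D_l-D_l^2$. The function $\chi$ is nondecreasing, and $\chi'$ is $1$-Lipschitz. With (8), this gives
$$\gamma(s-1)\tau_l+\chi(\Psi(K^l))-\chi(\Psi)\ge X_l-O\Big(\frac1{sR}\Big).\tag{11}$$
By Steps 1–3, both $D_l$ and $X_l$ are $O(R^{10}/\sqrt s)=O(1)$ uniformly in $l$, and both are $O(R^{10}/s)$ in $L^2(\pi)$. Writing $\alpha=\alpha(\Psi)$, we obtain
$$\frac s\gamma\,\mathbf EX_l\ge T-\alpha\Psi+\frac\alpha2\,s\,\mathbf EQ_l-O(1/R).$$
There are two cases.

- If $T\ge7$, the right side is at least $3-O(1/R)$, because $\alpha\Psi\le4$ and $Q_l\ge0$.
- If $T<7$, then (10) and $\Psi\le T$ show that it is at least $(1-\alpha)T+\alpha b-O(1/R)$. Whenever $\alpha<1$, we have $T\ge\Psi>3\ge b$.

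In both cases,
$$\mathbf EX_l\ge\frac{\gamma b}s-O\Big(\frac1{sR}\Big).\tag{12}$$

**Step 5: from $\pi$ to $\nu$.** Let $Y_l=e^{-X_l}-1$. It obeys the same uniform and $L^2(\pi)$ bounds as $X_l$, and $\mathbf EY_l=-\mathbf EX_l+O(R^{20}/s^2)$. We use $\sum_l\nu_l\le1$ and the identity $\nu-\pi=2\sqrt\pi(\sqrt\nu-\sqrt\pi)+(\sqrt\nu-\sqrt\pi)^2$ to get
$$\sum_l\nu_le^{-X_l}\le1+\mathbf EY_l+2h(\nu,\pi)\|Y\|_{L^2(\pi)}+h^2(\nu,\pi)\|Y\|_\infty .$$
Lemma 2 gives $h^2(\nu,\pi)=O((\log s)/s)$. By (12), the right side is therefore at most $1-\gamma b/s+O(1/(sR))$. Combining this with Lemma 2 and (11),
$$F\sum_l\mu_lV(K^l)\le V(K)\exp\Big(\frac{\gamma(1-b)}s+O\Big(\frac1{sR}\Big)\Big).$$
Finally, $\gamma(b-1)=\rho$. ∎

## C An Inequality for Ellipsoids

*Proof of Lemma 4.* Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $L$, and let $\mathcal E$ be the ellipsoid with semiaxes $\sqrt{\lambda_i}$. By [10, Theorem 1.1], its $k$th intrinsic volume is
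$$V_k(\mathcal E)=\frac{(2\pi)^{k/2}}{k!}\,\mathbf E\sqrt{\det(\Xi L\Xi^T)} .$$
The same formula for the unit $k$-ball shows that the prefactor equals $\omega_k/g_k$. So we must prove $V_k(\mathcal E)/\omega_k\le\sqrt{\det(I+L)}$. By [7, Theorem 1],
$$\frac{V_k(\mathcal E)}{\omega_k}=\int_0^\infty\sum_i\frac{\lambda_i\,e_{k-1}(\lambda_{-i})\,t^{k-1}}{(1+\lambda_it^2)\sqrt{\det(I+t^2L)}}\,dt,\tag{13}$$
where $e_{k-1}(\lambda_{-i})$ is the elementary symmetric polynomial in the eigenvalues other than $\lambda_i$.

We interpret this integral probabilistically. Let $N_t$ be a sum of independent Bernoulli variables with means $\lambda_it^2/(1+\lambda_it^2)$. The function $t\mapsto\Pr[N_t\ge k]$ is the distribution function of a random variable $\mathcal T>0$. Differentiating shows that its density is
$$2\sum_i\frac{\lambda_i\,e_{k-1}(\lambda_{-i})\,t^{2k-1}}{(1+\lambda_it^2)\det(I+t^2L)}.$$
Hence (13) equals $\frac12\mathbf ED(\mathcal T)$, where $D(t)=t^{-k}\sqrt{\det(I+t^2L)}$.

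For every $j$ we have $\Pr[N_t=j]=\Pr[N_1=j]\,t^{2(j-k)}D(1)^2/D(t)^2$. Summing over $j\ge k$ and over $j<k$ gives, respectively,
$$\Pr[\mathcal T\le t]\le\Pr[\mathcal T\le1]\frac{D(1)^2}{D(t)^2}\quad(t\le1),\qquad\Pr[\mathcal T>t]\le\Pr[\mathcal T>1]\frac{D(1)^2}{D(t)^2}\quad(t\ge1).$$
Fix $y>1$. On each side of $1$, apply the corresponding bound at the nearest point where $D(t)=yD(1)$, if there is one. This gives $\Pr[D(\mathcal T)>yD(1)]\le y^{-2}$. Integrating, $\mathbf ED(\mathcal T)\le2D(1)=2\sqrt{\det(I+L)}$. ∎

## D Analysis of Algorithm 1

*Proof of Lemma 5.* Recall that $n=M^{o(1)}$, so $m=M^{1/2+o(1)}/\epsilon^2\le M^3$. Each random event below can be made to fail with probability at most $0.001$.

**The size of $\mathcal H$.** Put $j=\lfloor k/2\rfloor$ and $u=\log(n/k)$. Then
$$\log\frac{\binom nj}{\binom kj}=\sum_{i<j}\log\frac{n-i}{k-i}\ge\sum_{i<j}\Big(u+\frac i{2k}\Big)=(1-o(1))\,k\Big(\frac u2+\frac1{16}\Big).$$
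The entropy bound on binomial coefficients gives $\log M\le k\min\{2u,1+u\}$. The ratio of these two expressions is at least $9/32-o(1)$. So $\binom nj/\binom kj\ge M^{0.28}$ for large $k$.

Since $\sum_{|A|=j}\det\hat K_A=\binom kj$, at most an $M^{-0.01}$ fraction of the $j$-sets are popular. By Markov's inequality, $|\mathcal H|\le2M^{0.99}$. Amplify the identity test of [18] so that all tests in Step 4, run on shared samples, are simultaneously correct. This needs $O(n^3M^{0.495}/\epsilon^2)=o(m)$ samples. Step 3 needs $O(1/\epsilon^2)$ samples, and the Poisson number in Step 5 can be capped at $2m$.

**The statistic in Step 5.** For $S\in\mathcal G$, put $a_S=\hat p(S)^{2/3}+W/M$ and $\delta_S=q(S)-\hat p(S)$. Define
$$\Delta=\sum_{\mathcal G}\frac{\delta_S^2}{a_S},\qquad\Delta_0=\frac{\epsilon^2}{2W},\qquad\bar\Delta=\max\{\Delta,\Delta_0\},\qquad B=\sum_{\mathcal G}\frac{q(S)^2}{a_S^2}.$$
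The statistic has mean $m^2\Delta$ and variance
$$\sum_{\mathcal G}\frac{2m^2q(S)^2+4m^3q(S)\delta_S^2}{a_S^2}\le2m^2B+4m^3\Delta\sqrt B .$$
On $\mathcal G$ we have $a_S\ge p_0^{2/3}=\epsilon^2/(100W^2)$. With (5) and $m\Delta_0=C_0\sqrt W/2$, this gives
$$B\le2W+100W\Delta/\Delta_0=O\big((m\bar\Delta/C_0)^2\big).$$
So the variance is $O\big((m^2\bar\Delta)^2/C_0\big)$. For large $C_0$, Chebyshev's inequality shows that Step 5 accepts when $\Delta\le\Delta_0/4$ and rejects when $\Delta\ge\Delta_0$.

**Soundness.** If $q$ is $\epsilon$-far from all rank-$k$ projection DPPs, then $\sum_S|q(S)-\hat p(S)|\ge2\epsilon$. Since $\hat p(\mathcal L)\le\epsilon/10$, one of three cases holds.

- $q(\mathcal L)\ge0.4\epsilon$. Then Step 3 rejects.
- $\sum_{\mathcal H}|q-\hat p|\ge\epsilon/2$. Then on the merged domain $q$ is $\epsilon/8$-far from every candidate, so Step 4 rejects.
- $\sum_{\mathcal G}|q-\hat p|\ge\epsilon$. Since $\sum_{\mathcal G}a_S\le2W$, Cauchy–Schwarz gives $\Delta\ge\Delta_0$, so Step 5 rejects.

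**Completeness.** Let $q$ be a projection DPP. Moving it by $M^{-4}$ changes the law of the samples by $o(1)$, so we may assume $q=P_K\in\mathcal N$. Any fixed $p$ has likelihood at least that of $q$ with probability at most $(\sum_S\sqrt{p(S)q(S)})^m\le e^{-mh^2(p,q)/2}$. A union bound gives
$$h^2(q,\hat p)=O(n^3/m)=\epsilon^2M^{-1/2+o(1)}.\tag{14}$$
In particular $\ell_1(q,\hat p)=o(\epsilon)$. So Step 3 does not reject. Step 4 does not reject either, because $q$ is one of its candidates.

Suppose that $q(S)\ge M^{-0.52}$. For disjoint $j$-subsets $A,A'$ of $S$, Fischer's inequality gives $q(S)\le\det K_{A\cup A'}\le\det K_A\det K_{A'}$. So one of the two factors is at least $M^{-0.26}$. The square roots of the inclusion probabilities under $q$ and $\hat p$ differ by at most $h(q,\hat p)$. By (14), the corresponding set is therefore popular. Averaging over the pair $(A,A')$ shows that $S\in\mathcal H$. The same argument applies if $\hat p(S)\ge M^{-0.52}$.

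Thus both $q$ and $\hat p$ are below $M^{-0.52}$ on $\mathcal G$, and
$$\Delta\le\frac MW\cdot4M^{-0.52}\,h^2(q,\hat p)=o(\Delta_0).$$
So Step 5 accepts. ∎
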